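\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dz}{\,\mathrm{d}\zeta}
\newcommand{\Cs}{C_{\sigma^2}}

\title{Best Arm Identification with Contextual Information under a Small Gap:\\ A Short Proof and a Necessary Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit fixed-budget best arm identification with contextual information. The main theorem of Kato, Imaizumi, Ishihara, and Kitagawa (2022) states that their RS-AIPW strategy has an error exponent of at least $\delta^2/2-O(\delta^3)$, where $\delta$ is the smallest standardized gap. We derive this bound in about a page, from one exponential supermartingale and one union bound. One hypothesis must be changed, because the theorem as printed is false. It asks only that the estimators inside the strategy converge almost surely, and we give a two-armed counterexample that uses sample moments. We assume a tail bound on the $L^1$ error instead and prove that histogram estimators satisfy it. With these estimators, the claimed bound holds on the whole original class of bandit models, for any number of arms and without smoothness conditions. We also give a short proof of the accompanying lower bound.
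\end{abstract}

\section{Introduction}
This paper concerns an adaptive experiment whose purpose is to select, after $T$ rounds, the treatment arm with the largest expected reward. The problem is known as best arm identification (BAI) with a fixed budget. In the version considered here, a context is observed before each draw, and arms are compared by their rewards averaged over contexts. A strategy is judged by the exponential rate at which its probability of misidentification decays.

Kato, Imaizumi, Ishihara, and Kitagawa \cite{KIIK}, henceforth KIIK, study this rate when the gaps between the arms are small. Their strategy combines random sampling (RS) from an estimated allocation ratio with an augmented inverse probability weighting (AIPW) estimator. Their main result \cite[Theorem~5.3]{KIIK} is that its exponent is at least $\delta^2/2-c(\delta^3+\delta^4)$, where $\delta$ is a standardized gap. The proof develops a Cram\'er-type expansion for martingales and occupies their Section~5.2 and four appendices.

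We give a much shorter argument. A supermartingale controls the probability of misidentification as long as the average estimation error is $O(\delta)$. A union bound shows that a larger average error has probability at most $Te^{-\delta^2T}$, which is negligible. No conjugate measure, normal approximation, or convergence theorem is needed.

We do not prove the printed statement, because it is false (Proposition~\ref{prp:counter}). It allows any estimators that converge almost surely at a polynomial rate, and such convergence says nothing about exponentially rare events. What we prove is the following.
\begin{itemize}
\item The claimed inequality holds, without the quartic term and without a restriction on the gaps, for all estimators that satisfy a tail bound (Theorem~\ref{thm:upper}).
\item Under the assumptions that KIIK place on the bandit models, explicit histogram estimators satisfy this tail bound (Proposition~\ref{prp:hist}). For the resulting RS-AIPW strategy, no hypothesis on the estimators remains.
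\item Under the printed hypotheses alone, the inequality holds on an event of probability arbitrarily close to one (Section~\ref{sec:as}).
\end{itemize}
We also reprove the lower bound \cite[Theorem~3.5]{KIIK} without semiparametric theory, after stating a condition on the class that is implicit there. The two bounds match for two arms. For three or more arms we make no claim of optimality; see Section~\ref{sec:many}.

\paragraph{Organization.} Section~\ref{sec:setting} fixes the model, and Section~\ref{sec:lower} states the lower bound. Section~\ref{sec:strategy} describes the strategy and the estimators. Section~\ref{sec:upper} states and proves the upper bound. Earlier work is reviewed in Section~\ref{sec:related}, and the counterexamples are in Section~\ref{sec:discussion}. Two appendices prove the lower bound and the tail bound for histograms.

\section{Problem Setting}
\label{sec:setting}
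There are $K\ge2$ treatment arms, indexed by $[K]=\{1,\dots,K\}$. A bandit model $P$ is a distribution of $(Y^1,\dots,Y^K,X)$, where $X\in\mathcal X\subset\mathbb R^d$ is the context and the potential rewards $Y^a\in\mathbb R$ are independent given $X$. In round $t$, an independent copy $(Y^1_t,\dots,Y^K_t,X_t)$ is generated. The agent sees $X_t$, draws an arm $A_t$, possibly at random, and sees $Y_t=Y^{A_t}_t$. Let $\F_t=\sigma(X_s,A_s,Y_s:s\le t)$. After round $T$, the agent recommends an $\F_T$-measurable arm $\widehat a_T$.

Let $\mathcal P$ be a class of bandit models that share a context distribution $\zeta$. Each $P\in\mathcal P$ has a unique best arm $a^*(P)$, the maximizer of $\E_P[Y^a]$. For the true model $P_0$, we write $\mu^a_0(x)$, $\nu^a_0(x)$, and $(\sigma^a_0(x))^2$ for the mean, second moment, and variance of $Y^a$ given $X=x$. The following part of \cite[Assumption~3.1]{KIIK} is in force throughout.

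\begin{assumption}
\label{asm:bounded}
There are known constants $C_\mu,C_\nu,\Cs$ such that $|\mu^a_0(x)|\le C_\mu$, $\nu^a_0(x)\le C_\nu$, and $1/\Cs\le(\sigma^a_0(x))^2\le\Cs$ for all $P_0\in\mathcal P$, $a$, and $x$.
\end{assumption}

\paragraph{Notation.} Let $a^*_0=a^*(P_0)$; as a superscript it is abbreviated to $*$. The gap of arm $a$ is $\Delta^a=\int(\mu^*_0-\mu^a_0)\dz$. The symbols $\Pb$ and $\E$ refer to $P_0$ unless another model is indicated. We put $\|f\|=\int|f|\dz$. To \emph{truncate} a number to an interval is to replace it with the nearest point of the interval. Let $\mathcal W$ be the set of measurable $w:[K]\times\mathcal X\to(0,1)$ with $\sum_aw(a|x)=1$. For $w\in\mathcal W$ and $a\ne a^*_0$, let\footnote{KIIK write such quantities with the small-gap limits of the variances in their statements, and with the variances under $P_0$ in their proofs. We follow the proofs. The two agree on location-shift classes.}
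\[
\Omega^a(w)=\int\left(\frac{(\sigma^*_0(x))^2}{w(a^*_0|x)}+\frac{(\sigma^a_0(x))^2}{w(a|x)}\right)\zeta(\mathrm dx).
\]
Note that $\Omega^a(w)\ge1/\Cs$.

\section{Lower Bounds}
\label{sec:lower}
The lower bound applies to the same strategies as in KIIK.

\begin{definition}
Let $\pi_{T,P}(a|x)=\frac1T\sum_{t\le T}\Pb_P(A_t=a\mid X_t=x)$. A strategy is \emph{consistent} if $\Pb_P(\widehat a_T=a^*(P))\to1$ for all $P\in\mathcal P$. It is \emph{asymptotically invariant} if $\pi_{T,P}(a|x)-\pi_{T,Q}(a|x)\to0$ for all $P,Q\in\mathcal P$, $a$, and $x$.
\end{definition}

The class must contain alternatives to $P_0$. If all of its members had the same best arm, a constant recommendation would be consistent and would never err. KIIK take the alternatives to lie in $\mathcal P$ in the course of their proof \cite[Appendix~B.3]{KIIK}. We state this as a hypothesis on a subclass $\mathcal P^\circ\subset\mathcal P$ from which $P_0$ is taken. Let $\KL^a_Q(x)$ be the Kullback--Leibler divergence of the law of $Y^a$ given $X=x$ under $Q$ relative to that under $P_0$.

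\begin{assumption}
\label{asm:rich}
For each $\eta>0$ there is $h_0>0$ with the following property. For all $P_0\in\mathcal P^\circ$ and all measurable $h^1,\dots,h^K:\mathcal X\to[-h_0,h_0]$, some model $Q$ has context distribution $\zeta$, conditional means $\mu^a_0+h^a$, and
\[
\KL^a_Q(x)\le(1+\eta)\frac{(h^a(x))^2}{2(\sigma^a_0(x))^2}\qquad\text{for all $a$ and $x$},
\]
and $Q$ belongs to $\mathcal P$ if its best arm is unique.
\end{assumption}

For Gaussian rewards, shifting the means gives this inequality with $\eta=0$. For general rewards, Appendix~\ref{app:tilt} shows that the truncated perturbations used by KIIK give it.

\begin{theorem}[Lower bound]
\label{thm:lower}
Under Assumptions~\ref{asm:bounded} and \ref{asm:rich}, every consistent and asymptotically invariant strategy satisfies
\[
\limsup_{T\to\infty}-\frac1{\Delta_0^2T}\log\Pb(\widehat a_T\ne a^*_0)\le\sup_{w\in\mathcal W}\min_{a\ne a^*_0}\frac1{2\Omega^a(w)}+o(1)
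\]
as $\Delta_0\to0$, uniformly over $P_0\in\mathcal P^\circ$ with $\max_a\Delta^a\le\Delta_0$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. For $K=2$, the Cauchy--Schwarz inequality shows that the supremum is attained at $w(a|x)\propto\sigma^a_0(x)$ and equals $1/\big(2\int(\sigma^1_0+\sigma^2_0)^2\dz\big)$.

\section{The RS-AIPW Strategy}
\label{sec:strategy}
We recall the strategy of KIIK and then specify estimators for it.

\subsection{Target Sample Allocation Ratio}
The target $w^*\in\mathcal W$ is given by $w^*(a|x)\propto\sigma^a_0(x)$ if $K=2$, and by $w^*(a|x)\propto(\sigma^a_0(x))^2$ if $K\ge3$.

\subsection{Sampling Rule}
In rounds $t\le K$, the strategy draws $A_t=t$ and sets $\widehat\mu^a_t=0$ and $\widehat w_t(a|x)=1/K$. In a round $t>K$, it computes from $\F_{t-1}$ estimators $\widehat\mu^a_t(x)\in[-C_\mu,C_\mu]$ and $\widehat\nu^a_t(x)$ of $\mu^a_0(x)$ and $\nu^a_0(x)$, jointly measurable in the data and $x$. It truncates $\widehat\nu^a_t-(\widehat\mu^a_t)^2$ to $[1/\Cs,\Cs]$ to obtain $(\widehat\sigma^a_t)^2$, and substitutes $\widehat\sigma^a_t$ for $\sigma^a_0$ in $w^*$ to obtain $\widehat w_t$. It then draws $A_t$ from $\widehat w_t(\cdot|X_t)$ with fresh randomness. Because of the truncation,
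\begin{equation}
\label{eq:p}
\widehat w_t(a|x)\ge p\quad\text{and}\quad w^*(a|x)\ge p,\qquad\text{where }p=1/(K\Cs^2).
\end{equation}

\subsection{Recommendation Rule}
The recommended arm $\widehat a_T$ maximizes the AIPW estimator $\frac1T\sum_{t\le T}\varphi^a_t$ over $a$, where
\[
\varphi^a_t=\frac{\one[A_t=a]\big(Y^a_t-\widehat\mu^a_t(X_t)\big)}{\widehat w_t(a|X_t)}+\widehat\mu^a_t(X_t).
\]

\subsection{Histogram Estimators}
\label{sec:hist}
KIIK leave the choice of $\widehat\mu^a_t$ and $\widehat\nu^a_t$ open. We describe two choices. With $\ell=\lceil\log t\rceil$, let $\Pi_t$ be the partition of $\mathbb R^d$ formed by the cubes of side $1/\ell$ that tile $[-\ell,\ell)^d$, together with the complement of that box. For a function $g$, let $H^a_t[g](x)$ be the average of $g(Y_s)$ over the rounds $s<t$ in which $A_s=a$ and $X_s$ lies in the cell of $x$. An empty average is zero.

The \emph{plain histogram} estimates the $k$th conditional moment, $k=1,2$, by $H^a_t[y^k]$.

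The \emph{layered histogram} limits the contribution of large rewards. With the constant $U$ of Assumption~\ref{asm:subexp} below, let $q_j=\min\{1,2e^{-(j-1)/U}\}$. For each integer $j\ge1$, truncate
\[
H^a_t\big[y^k\one[j-1\le|y|<j]\big]
\]
to $[-2j^2q_j,2j^2q_j]$, and add the results. Only finitely many terms are nonzero.

In both cases, $\widehat\mu^a_t$ is the estimate for $k=1$ truncated to $[-C_\mu,C_\mu]$, and $\widehat\nu^a_t$ is the estimate for $k=2$ truncated to $[0,C_\nu]$.

\section{Asymptotic Optimality of the RS-AIPW Strategy}
\label{sec:upper}

\subsection{Upper Bound and Asymptotic Optimality}
The rewards are sub-exponential, as in \cite[Assumption~5.1]{KIIK}. We need no condition on the tails of the contexts.

\begin{assumption}
\label{asm:subexp}
There is $U>0$ such that $\Pb_P(|Y^a|>u\mid X=x)\le2e^{-u/U}$ for all $P\in\mathcal P$, $a$, $x$, and $u>0$.
\end{assumption}

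We measure the estimation error in round $t$ by
\[
r_t=\sum_{a\in[K]}\Big(\|\widehat\mu^a_t-\mu^a_0\|+\|\widehat w_t(a|\cdot)-w^*(a|\cdot)\|\Big),
\]
which never exceeds $R=2KC_\mu+2$. The next condition replaces \cite[Assumption~5.2]{KIIK}.

\begin{assumption}
\label{asm:tail}
There is $\kappa>0$ such that, for each $P_0\in\mathcal P$ and each $\varepsilon>0$, we have $\Pb(r_t>\kappa\varepsilon)\le e^{-t\varepsilon^2}$ for all sufficiently large $t$.
\end{assumption}

How large $t$ must be may depend on $P_0$ and $\varepsilon$, so no rate of convergence is required. Define the variances and the smallest standardized gap by
\[
V^a=\Omega^a(w^*)+\int(\mu^*_0-\mu^a_0-\Delta^a)^2\dz,\qquad\delta=\min_{a\ne a^*_0}\frac{\Delta^a}{\sqrt{V^a}}.
\]

\begin{theorem}[Upper bound]
\label{thm:upper}
Under Assumptions~\ref{asm:bounded}, \ref{asm:subexp}, and \ref{asm:tail}, there is a constant $c$, depending only on $K,C_\mu,\Cs,U$, and $\kappa$, such that for every $P_0\in\mathcal P$ the RS-AIPW strategy satisfies
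\begin{equation}
\label{eq:main}
\liminf_{T\to\infty}-\frac1T\log\Pb(\widehat a_T\ne a^*_0)\ge\frac{\delta^2}2-c\,\delta^3.
\end{equation}
\end{theorem}

This implies the inequality in \cite[Theorem~5.3]{KIIK}, which subtracts a further quartic term and is asserted only for small gaps. That theorem also asserts an exponential moment bound, which is \eqref{eq:moment} below. Assumption~\ref{asm:tail} can always be met, so it does not narrow the class of bandit models.

\begin{proposition}
\label{prp:hist}
Under Assumptions~\ref{asm:bounded} and \ref{asm:subexp}, the layered histogram satisfies Assumption~\ref{asm:tail}. The plain histogram also satisfies it if the rewards are sub-Gaussian, that is, if $\E_P[e^{(Y^a)^2/M}\mid X=x]\le2$ for some $M$ and all $P\in\mathcal P$, $a$, and $x$. In both cases \eqref{eq:main} holds with no further hypothesis.
\end{proposition}

The proof is in Appendix~\ref{app:hist}. The small-gap form of the bound \cite[Corollary~5.4]{KIIK} follows directly.

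\begin{corollary}
In the setting of Theorem~\ref{thm:upper}, suppose that $|\mu^*_0(x)-\mu^a_0(x)|\le C\Delta^a$ for a constant $C$ and all $a$ and $x$. Then, as $\widetilde\Delta=\min_{a\ne a^*_0}\Delta^a\to0$,
\[
\liminf_{T\to\infty}-\frac1{\widetilde\Delta^2T}\log\Pb(\widehat a_T\ne a^*_0)\ge\min_{a\ne a^*_0}\frac1{2\Omega^a(w^*)}-O(\widetilde\Delta).
\]
For $K=2$, this matches Theorem~\ref{thm:lower}.
\end{corollary}
\begin{proof}
We have $1/\Cs\le V^a\le\Omega^a(w^*)+C^2(\Delta^a)^2$. Hence $\widetilde\Delta^2/\big(\max_a\Omega^a(w^*)+C^2\widetilde\Delta^2\big)\le\delta^2\le\Cs\widetilde\Delta^2$. Insert these bounds into \eqref{eq:main}.
\end{proof}

\subsection{Proof of the Upper Bound}

\subsubsection*{Step 1: Moments of the AIPW increments}
Fix $a\ne a^*_0$ and let $D_t=\varphi^*_t-\varphi^a_t-\Delta^a$. By \eqref{eq:p}, $|D_t|\le(|Y^*_t|+|Y^a_t|+2C_\mu)/p+4C_\mu$. The right side is sub-exponential and independent of $\F_{t-1}$. Thus there is $L$, depending only on $p$, $C_\mu$, and $U$, such that
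\begin{equation}
\label{eq:moment}
\E\big[e^{|D_t|/L}\mid\F_{t-1}\big]\le2\qquad\text{for all }t\ge1.
\end{equation}
In the notation of KIIK, $\sqrt T\xi^a_t=D_t/\sqrt{V^a}$, so this gives their moment bound with $C_0=1/(L\sqrt{\Cs})$ and $C_1=2$.

Let $t>K$. Put $I^b=\one[A_t=b]/\widehat w_t(b|X_t)$ and $z^b=\widehat\mu^b_t-\mu^b_0$. With all functions evaluated at $X_t$,
\[
D_t=\big\{I^*(Y^*_t-\mu^*_0)-I^a(Y^a_t-\mu^a_0)\big\}+\big\{(1-I^*)z^*-(1-I^a)z^a\big\}+\big\{\mu^*_0-\mu^a_0-\Delta^a\big\}.
\]
Condition on $\F_{t-1}$. The first term has mean zero given $(X_t,A_t)$. The second is a function of $(X_t,A_t)$, namely $I^az^a-I^*z^*$ centered at its mean given $X_t$. The third is a function of $X_t$ with mean zero. Hence $\E[D_t\mid\F_{t-1}]=0$, and the three terms are orthogonal. Since $I^*I^a=0$ and $(I^b)^2$ has mean $1/\widehat w_t(b|X_t)$ given $X_t$,
\begin{equation}
\label{eq:var}
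v_t:=\E[D_t^2\mid\F_{t-1}]\le\sum_{b\in\{a^*_0,a\}}\int\frac{(\sigma^b_0)^2+(z^b)^2}{\widehat w_t(b|\cdot)}\dz+\int(\mu^*_0-\mu^a_0-\Delta^a)^2\dz\le V^a+Br_t,
\end{equation}
where $B=\Cs/p^2+2C_\mu/p$. The last step uses $|1/\widehat w_t-1/w^*|\le|\widehat w_t-w^*|/p^2$ and $|z^b|\le2C_\mu$.

\subsubsection*{Step 2: Misidentification when the average estimation error is small}
Let $c_1=\max\{B\Cs/2,\ 16L^3\Cs^{3/2},\ L\Cs^{1/2}\}$. We claim that for all $\rho\ge0$ and $T>K$,
\begin{equation}
\label{eq:key}
\Pb\Big(\widehat a_T=a,\ \sum_{t\le T}r_t\le\rho T\Big)\le2^K\exp\Big(-T\delta^2\Big\{\frac12-c_1(\delta+\rho)\Big\}\Big).
\end{equation}
Put $\lambda=\delta/\sqrt{V^a}\le\delta\sqrt{\Cs}$. If $\lambda>1/(2L)$, then $c_1\delta>1/2$ and the claim is trivial. Otherwise, Taylor's theorem and the inequality $|D_t|^3/6\le(2L)^3e^{|D_t|/(2L)}$ give
\[
e^{-\lambda D_t}\le1-\lambda D_t+\tfrac12\lambda^2D_t^2+8L^3\lambda^3e^{|D_t|/L}.
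\]
By Step~1, $\E[e^{-\lambda D_t}\mid\F_{t-1}]\le\exp(\lambda^2v_t/2+16L^3\lambda^3)$ for $t>K$. In each of the first $K$ rounds this conditional expectation is at most $2$, by \eqref{eq:moment}. Successive conditioning therefore shows that
\[
M_T=\exp\Big(-\lambda\sum_{t\le T}D_t-\sum_{K<t\le T}\big(\tfrac12\lambda^2v_t+16L^3\lambda^3\big)\Big)
\]
has expectation at most $2^K$. On the event in \eqref{eq:key}, we have $-\lambda\sum_tD_t\ge\lambda T\Delta^a\ge T\delta^2$. By \eqref{eq:var}, on that event,
\[
\frac1T\log M_T\ge\delta^2-\frac{\lambda^2}2(V^a+B\rho)-16L^3\lambda^3\ge\frac{\delta^2}2-c_1\delta^2(\rho+\delta).
\]
Markov's inequality proves \eqref{eq:key}.

\subsubsection*{Step 3: The average estimation error is rarely large}
Let $\varepsilon_t=\delta\lceil\sqrt{T/t}\,\rceil$, so that $t\varepsilon_t^2\ge\delta^2T$ and $\sum_{t\le T}\varepsilon_t\le3\delta T$. For $\delta T<t\le T$, the number $\varepsilon_t$ lies in the finite set $\{\delta,2\delta,\dots,\lceil\delta^{-1/2}\rceil\delta\}$, which does not depend on $T$. Hence, for large $T$, Assumption~\ref{asm:tail} gives $\Pb(r_t>\kappa\varepsilon_t)\le e^{-\delta^2T}$ for all these $t$. The rounds $t\le\delta T$ contribute at most $R\delta T$ to $\sum_tr_t$. By a union bound,
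\[
\Pb\Big(\sum_{t\le T}r_t>(R+3\kappa)\delta T\Big)\le Te^{-\delta^2T}.
\]
Take $\rho=(R+3\kappa)\delta$ in \eqref{eq:key} and sum over $a\ne a^*_0$. With $c=c_1(1+R+3\kappa)$, we obtain
\[
\Pb(\widehat a_T\ne a^*_0)\le K2^Ke^{-T(\delta^2/2-c\delta^3)}+Te^{-\delta^2T}
\]
for all large $T$. This proves Theorem~\ref{thm:upper}.\qed

\begin{remark}
The proof uses nothing about the form of $w^*$ and $\widehat w_t$ beyond \eqref{eq:p}. It applies to any target ratio and any $\F_{t-1}$-measurable sampling ratios that are bounded below by a positive constant.
\end{remark}

\section{Related Work}
\label{sec:related}

\subsection{Literature on BAI under a Small Gap}
The martingale expansion of KIIK comes from Kato et al.\ \cite{KAINQ}, who treat two Gaussian arms without contexts. The argument closest to ours, and the simplest earlier one that we know, is that of Kato \cite{Kato23}. In the same two-armed setting, he replaces the expansion with a Chernoff bound and a Taylor approximation, with remainder $o(\Delta^2)$. Step~2 shares this idea. A version of the strategy for more arms appears in \cite{Kato24}.

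Both \cite[proof of Lemma~I.4]{KIIK} and \cite[Section~5]{Kato23} equate $\E[\prod_te^{\lambda\xi_t}]$ with $\E[\prod_t\E[e^{\lambda\xi_t}\mid\F_{t-1}]]$ for martingale differences $\xi_t$. This fails in general when the conditional laws depend on the past. Step~2 avoids it by dividing by bounds on the conditional expectations, and Step~3 supplies the control of rare events that almost sure convergence lacks.

\subsection{Literature on Estimated Allocation Ratios}
Glynn and Juneja \cite{GJ} compute the exponents of static allocations. It is known that converging to a good allocation does not guarantee its exponent. Wu and Zhou \cite{WZ} show this for specific plug-in rules, and Li and Wan \cite{LW} for every consistent rule that tracks the optimal allocation over Gaussian models with unrestricted variances. See \cite{Degenne,Goldberger} for related impossibility results. The failures in \cite{WZ,LW} arise when an arm receives a vanishing share of the budget, which \eqref{eq:p} excludes. Our counterexample uses instead the familiar sensitivity of heavy-tailed averages to a single observation; see, for example, \cite{PZ}.

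\subsection{Origins of the Techniques}
Using an exponential supermartingale on the event that the cumulative conditional variance is small is the method of Freedman \cite{Freedman}. The martingale and variance calculations in Step~1 are standard for adaptive AIPW estimators \cite{KIHN,KIIK}. Exponential $L^1$ bounds for histogram regression with independent data are due to Devroye and Gy\"orfi \cite{DG}, and Yang and Zhu \cite{YZ} use histograms in bandits with covariates. Appendix~\ref{app:hist} carries the classical union bound over sign patterns of the cells over to adaptive sampling. Appendix~\ref{app:lower} uses the change of measure of Kaufmann et al.\ \cite{KCG} and the truncated perturbations of KIIK.

\section{Discussion}
\label{sec:discussion}

\subsection{Almost Sure Convergence Is Not Enough}
\label{sec:as}
Besides boundedness and measurability, \cite[Assumption~5.2]{KIIK} requires that, for some $\alpha>0$ and all $a$ and $x$,
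\begin{equation}
\label{eq:as}
t^\alpha|\widehat\mu^a_t(x)-\mu^a_0(x)|\to0\quad\text{and}\quad t^\alpha|\widehat w_t(a|x)-w^*(a|x)|\to0\qquad\text{almost surely}.
\end{equation}
The proof of their Lemma~I.4 treats the round after which the errors are small as nonrandom. This would be legitimate if $r_t$ were bounded by a nonrandom null sequence. In that case Assumption~\ref{asm:tail} holds trivially, and Theorem~\ref{thm:upper} applies.

Condition \eqref{eq:as} itself gives only $r_t\to0$ almost surely, by Fubini's theorem and bounded convergence. By Egorov's theorem, the convergence is uniform on an event $G$ of probability as close to one as we like. Applying \eqref{eq:key} with arbitrarily small $\rho>0$ yields
\[
\liminf_{T\to\infty}-\frac1T\log\Pb(\widehat a_T\ne a^*_0\mid G)\ge\frac{\delta^2}2-c_1\delta^3.
\]

The conditioning cannot be removed. Let $K=2$, and let $X$ be uniform on $[0,1]$ and independent of the rewards. Let $Y^1$ be Laplace and $Y^2$ Gaussian, both with variance one and with distinct means in $[-1,1]$. This is a location-shift class. It satisfies Assumptions~3.1 and 5.1 of KIIK with $C_\mu=1$, $\Cs=49$, and $C_\nu=50$. Let $\widehat\mu^a_t$ and $\widehat\nu^a_t$ be the sample moments of arm $a$, truncated to $[-1,1]$ and $[0,50]$.

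\begin{proposition}
\label{prp:counter}
These estimators satisfy \eqref{eq:as} throughout the class. However, if the means are $(\Delta,0)$ with $0<\Delta<1$, then $\delta^2/2=\Delta^2/8$, whereas
\[
\limsup_{T\to\infty}-\frac1T\log\Pb(\widehat a_T\ne a^*_0)\le\frac{\Delta^2}{16}.
\]
Thus, for any value of $c$, the inequality of \cite[Theorem~5.3]{KIIK} fails for all small $\Delta$.
\end{proposition}
\begin{proof}
By \eqref{eq:p}, almost surely each arm receives an asymptotic fraction of at least $p$ of the draws. The successive rewards of an arm are i.i.d.\ with finite fourth moments. The law of the iterated logarithm therefore gives \eqref{eq:as} for all $\alpha<1/2$. Since $w^*\equiv1/2$, we have $\delta=\Delta/2$.

Let $Q$ be the model with means $(\Delta,\theta)$, where $\Delta<\theta\le1$. The event $E_T=\{Y^1_1\le-\sqrt{50T}\}\in\F_1$ has the same probability $e^{-O(\sqrt T)}$ under $P_0$ and $Q$. On $E_T$ we have $\widehat\nu^1_t=50$, and hence $\widehat\sigma^1_t=7$, for all $2<t\le T$. Given $E_T$, the draws are therefore those of the rule in which $\widehat\sigma^1_t$ is frozen at $7$. That rule depends neither on $T$ nor on the rewards of arm $1$. Under that rule and $Q$, the estimated variance of arm $2$ tends to one almost surely, so arm $2$ is drawn $T/8+o(T)$ times in expectation. Each such draw contributes $\theta^2/2$ to the divergence. Hence the divergence of $\Pb_Q(\cdot\mid E_T)$ relative to $\Pb(\cdot\mid E_T)$ on $\F_T$ is $T\theta^2/16+o(T)$.

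Under $\Pb_Q(\cdot\mid E_T)$, the difference $\varphi^1_t-\varphi^2_t$ is negative for $t=1$ and equals $-2Y^2_2$ for $t=2$. For $t>2$ it has conditional mean $\Delta-\theta<0$ and bounded conditional variance. Chebyshev's inequality gives $\Pb_Q(\widehat a_T=2\mid E_T)\to1$. The data processing inequality, \eqref{eq:dpi} below, then gives $\Pb(\widehat a_T=2\mid E_T)\ge e^{-T\theta^2/16-o(T)}$. Multiply by $\Pb(E_T)=e^{-o(T)}$ and let $\theta\downarrow\Delta$.
\end{proof}

The square of a sub-exponential reward need not be sub-exponential, so a single reward can distort the allocation for the entire experiment at negligible cost in the exponent. The layered histogram is designed to prevent this.

\subsection{Three or More Treatment Arms}
\label{sec:many}
Let $K\ge3$ and $S=\sum_b\int(\sigma^b_0)^2\dz$. Then $\Omega^a(w^*)=2S$, so the upper bound has the constant $1/(4S)$. The closed-form lower bound in \cite[Theorem~3.6]{KIIK} has the constant $1/(2S)$, so the two do not match.

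That closed form is also invalid in general. Take three Gaussian arms with constant means $(\Delta,0,0)$, and let $X$ be uniform on $[0,1]$. Let $\sigma^b_0(x)$ be $1$ on the $b$th third of the interval and $0.1$ elsewhere. Then $S=1.02$, while the ratio $w(b|x)\propto\sigma^b_0(x)$ has $\Omega^a(w)=0.96$. Sample from this fixed $w$ and recommend by AIPW with the plain histogram. This strategy is asymptotically invariant, and it is consistent by Chebyshev's inequality. By the remark in Section~\ref{sec:upper} and Lemma~\ref{lem:cell}, its exponent is at least $\Delta^2/1.92-O(\Delta^3)$. For small $\Delta$ this exceeds $\Delta^2/(2S)=\Delta^2/2.04$ by a constant factor.

\section{Conclusion}
The small-gap bound for the RS-AIPW strategy follows from one supermartingale and one union bound. Almost sure convergence of the estimators does not suffice for it. A tail bound on their $L^1$ error does suffice, and histograms provide that bound for every class of models that KIIK allow. We have not verified Assumption~\ref{asm:tail} for the kernel and nearest neighbor estimators that KIIK suggest.

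\appendix

\section{Proof of the Lower Bound (Theorem~\ref{thm:lower})}
\label{app:lower}

\subsection{Change of Measure}
For probability measures $\Pb',\Pb$ and an event $E$, the data processing inequality implies
\begin{equation}
\label{eq:dpi}
\Pb'(E)\log\frac1{\Pb(E)}\le\KL(\Pb'\|\Pb)+\log2.
\end{equation}
By the chain rule, the divergence of $\Pb_Q$ relative to $\Pb$ on $\F_T$ is $T\sum_b\int\pi_{T,Q}(b|\cdot)\KL^b_Q\dz$.

Let $\Lambda=\limsup_T-\frac1T\log\Pb(\widehat a_T\ne a^*_0)$. Choose a subsequence of budgets that attains $\Lambda$ and along which each $\pi_{T,P_0}(b|\cdot)$ converges weakly in $L^2(\zeta)$. The limits $\pi(b|\cdot)$ can be taken to be nonnegative and to sum to one. By asymptotic invariance and bounded convergence, $\pi_{T,Q}$ has the same weak limit for every $Q\in\mathcal P$.

Fix $\eta\in(0,1)$, and let $h^1,\dots,h^K$ and $Q$ be as in Assumption~\ref{asm:rich}. If $Q$ has a unique best arm other than $a^*_0$, consistency gives $\Pb_Q(\widehat a_T\ne a^*_0)\to1$. Then \eqref{eq:dpi} yields
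\begin{equation}
\label{eq:quad}
\Lambda\le(1+\eta)\sum_{b\in[K]}\int\pi(b|\cdot)\frac{(h^b)^2}{2(\sigma^b_0)^2}\dz.
\end{equation}
The same holds if all $|h^b|\le h_0/2$ and some other arm merely ties with $a^*_0$ under $Q$. Indeed, adding arbitrarily small constants to the $h^b$ puts that arm above $a^*_0$ and breaks all ties, and the right side is continuous in these constants.

Let $w=(1-\eta)\pi+\eta/K\in\mathcal W$. For $a\ne a^*_0$, put $s=\Delta^a/\Omega^a(w)$ and
\[
h^a=\frac{s(\sigma^a_0)^2}{w(a|\cdot)},\qquad h^*=-\frac{s(\sigma^*_0)^2}{w(a^*_0|\cdot)},\qquad h^b=0\quad\text{for the other arms}.
\]
Then $\int(h^a-h^*)\dz=\Delta^a$, so arm $a$ ties with $a^*_0$. Moreover $|h^b|\le\Delta_0K\Cs^2/\eta$, which is at most $h_0/2$ once $\Delta_0$ is below a threshold that does not depend on $P_0$. Since $\pi\le w/(1-\eta)$, \eqref{eq:quad} gives
\[
\Lambda\le\frac{1+\eta}{1-\eta}\cdot\frac{s^2\Omega^a(w)}2\le\frac{1+\eta}{1-\eta}\cdot\frac{\Delta_0^2}{2\Omega^a(w)}.
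\]
This holds for all $a\ne a^*_0$ with the same $w$. Because $\eta$ is arbitrary and $1/\Omega^a(w)\le\Cs$, the theorem follows.\qed

\subsection{Alternative Bandit Models for General Rewards}
\label{app:tilt}
Let $Z=Y^a-\mu^a_0(x)$, and take all expectations given $X=x$. Suppose that $Z^2$ is uniformly integrable over $P_0\in\mathcal P^\circ$, $a$, and $x$, as it is under Assumption~\ref{asm:subexp}. Given $\eta$, choose $\tau$ such that
\[
v:=\E\big[Z^2\one[|Z|\le\tau]\big]\ge(\sigma^a_0(x))^2/\sqrt{1+\eta}
\]
for all $P_0$, $a$, and $x$. Let $\psi$ be $Z\one[|Z|\le\tau]$ minus its mean. Under $Q$, let $Y^a$ have conditional density $1+u$ relative to $P_0$, where $u=h^a(x)\psi/v$.

For small $h_0$, we have $|u|\le1-1/\sqrt{1+\eta}$ uniformly. Since $\E[\psi]=0$ and $\E[Z\psi]=v$, the function $1+u$ is a density that shifts the mean by $h^a(x)$. Taylor's theorem gives $(1+u)\log(1+u)\le u+\sqrt{1+\eta}\,u^2/2$. Since $\E[\psi^2]\le v$,
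\[
\KL^a_Q(x)\le\sqrt{1+\eta}\,\frac{(h^a(x))^2}{2v}\le(1+\eta)\frac{(h^a(x))^2}{2(\sigma^a_0(x))^2}.
\]
Thus Assumption~\ref{asm:rich} holds whenever $\mathcal P$ contains those of these perturbations that have a unique best arm.

\section{Proof of Proposition~\ref{prp:hist}}
\label{app:hist}
We use two properties of $\Pi_t$. First, it has $o(t)$ cells. Second, if $m$ is bounded and measurable and $\overline m$ is its $\zeta$-average on each cell (zero on null cells), then $\|m-\overline m\|\to0$ as $t\to\infty$. This is clear for continuous $m$ with compact support. Such functions are dense in $L^1(\zeta)$, and averaging is a contraction, so it holds in general.

\begin{lemma}
\label{lem:cell}
Let $0<q\le1$, and suppose that $\E[e^{|g(Y^a)|}\mid X=x]\le1+q$ for all $x$. Let $m(x)=\E[g(Y^a)\mid X=x]$, and let $\widehat m$ be $H^a_t[g]$ truncated to $[-q,q]$. If $\widehat w_s(a|\cdot)\ge p$ for all $s$, then for each $\varepsilon>0$,
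\[
\Pb\big(\|\widehat m-m\|>25\varepsilon\sqrt q/p\big)\le e^{-2t\varepsilon^2+o(t)}.
\]
If $q\le\varepsilon^2$, this event is empty for every $t$.
\end{lemma}

\begin{proof}
We have $|m|\le q$, so $\|\widehat m-m\|\le2q$. This proves the last claim. Assume from now on that $q>\varepsilon^2$, and put $n=t-1$ and $\beta_t=\|m-\overline m\|\to0$.

For a cell $J$, let $N_J$ count the rounds $s\le n$ with $A_s=a$ and $X_s\in J$. Let $S_J$ be the sum of $g(Y_s)-\overline m(X_s)$ over these rounds. The constant value $d_J$ of $|\widehat m-\overline m|$ on $J$ satisfies $N_Jd_J\le|S_J|$ and $d_J\le2q$. Therefore
\[
pn\|\widehat m-\overline m\|=\sum_Jpn\zeta(J)d_J\le\sum_J\Big\{|S_J|+2q\big(pn\zeta(J)-N_J\big)_+\Big\}=\max_{\chi,f}\sum_{s\le n}G_s.
\]
Here $\chi$ and $f$ range over the functions that are constant on cells and take values in $\{-1,1\}$ and $\{0,1\}$, respectively, and
\[
G_s=\one[A_s=a]\,\chi(X_s)\big(g(Y_s)-\overline m(X_s)\big)+2q\Big(p\int f\dz-\one[A_s=a]f(X_s)\Big).
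\]

Fix $\chi$ and $f$. For $s>K$, the bound $\widehat w_s(a|\cdot)\ge p$ gives $\E[G_s\mid\F_{s-1}]\le\beta_t$. For every $s$, we have $|G_s|\le|g(Y^a_s)|+3q$, and hence
\[
\E[e^{|G_s|}\mid\F_{s-1}]\le e^{4q}\le1+64q.
\]
Put $\theta=\varepsilon/(8\sqrt q)<1$. The exponential series gives $e^{\theta z}\le1+\theta z+\theta^2(e^{|z|}-1)$. Thus $\E[e^{\theta G_s}\mid\F_{s-1}]$ is at most $e^{\beta_t+\varepsilon^2}$ for $s>K$, and it is at most $e^4$ for $s\le K$. By Markov's inequality,
\[
\Pb\Big(\sum_{s\le n}G_s>24n\varepsilon\sqrt q\Big)\le e^{4K}e^{n(\beta_t+\varepsilon^2)}e^{-3n\varepsilon^2}=e^{-2t\varepsilon^2+o(t)}.
\]
There are $4^{|\Pi_t|}=e^{o(t)}$ pairs $(\chi,f)$, and $\beta_t\le\varepsilon\sqrt q/p$ for large $t$. A union bound finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:hist}]
Truncation to an interval that contains the true value does not increase the error. Also, $\widehat w_t(\cdot|x)$ is a Lipschitz function of $(\widehat\mu^a_t(x),\widehat\nu^a_t(x))_{a\in[K]}$, and this function equals $w^*(\cdot|x)$ at the true moments. Hence $r_t$ is at most a constant times the sum of the $L^1$ errors of the $2K$ moment estimates. It suffices to show that each of these errors exceeds a constant multiple of $\varepsilon$ with probability at most $e^{-2t\varepsilon^2+o(t)}$.

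For the layered histogram, let $g_j(y)=y^k\one[j-1\le|y|<j]/(2j^2)$. Then $|g_j|\le1/2$. By Assumption~\ref{asm:subexp}, $g_j(Y^a)$ is nonzero with conditional probability at most $q_j$. Thus Lemma~\ref{lem:cell} applies to $g_j$ with $q=q_j$. Outside the exceptional events of the lemma, the $L^1$ error of the moment estimate is at most
\[
\frac{50\,\varepsilon}p\sum_{j\ge1}j^2\sqrt{q_j},
\]
and the series converges to a constant that depends only on $U$. For fixed $\varepsilon$, only the finitely many $j$ with $q_j>\varepsilon^2$ can have a nonempty exceptional event. The union of these events has probability at most $e^{-2t\varepsilon^2+o(t)}$.

For the plain histogram, enlarge $M$ so that $M\ge\max\{C_\mu,C_\nu\}$ and $\E[e^{|Y^a|^k/M}\mid X=x]\le2$ for both $k=1$ and $k=2$. Apply Lemma~\ref{lem:cell} with $g(y)=y^k/M$ and $q=1$. The truncation in the lemma corresponds to truncating $H^a_t[y^k]$ to $[-M,M]$, which does not change $\widehat\mu^a_t$ or $\widehat\nu^a_t$.
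\end{proof}

\end{document}
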